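\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cb}{\bar{C}}
\newcommand{\Ctb}{\tilde{\bar{C}}}
\newcommand{\ds}{d_{stat}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Skyformer Revisited: Nystr\"om Error Analysis\\ without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The approximation guarantee for Skyformer is a spectral norm bound for the Nystr\"om method with uniform sampling. Its standard proofs pass through a matrix concentration inequality, which contains most of the difficulty. We prove the guarantee from the spectral theorem and the scalar inequalities of Jensen, Bessel and Markov. The argument follows the subspace orthogonal to the sampled vectors and shows that an exponential sum of eigenvalues on this subspace is a supermartingale. The complete proof takes about a page. It gives the full theorem with sample size $2(\ds/\beta)\log(2n/\delta)$.
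\end{abstract}

\section{Introduction}
\label{sec:intro}

Attention over $n$ tokens involves an $n$-by-$n$ score matrix, which is costly to form when $n$ is large. Skyformer \citep{chen2021} computes the scores with a Gaussian kernel, embeds them in a positive semidefinite (PSD) matrix of order $2n$, and approximates that matrix from $d$ uniformly sampled columns. Its main theorem says that the error is at most $\lambda$ in spectral norm with probability $1-\delta$, once $d$ is of order $(\ds/\beta)\log(n/\delta)$. Here $\ds$ is the statistical dimension at level $\lambda$, and $\beta$ measures how even the leverage scores are.

The published proof first shows that a sample covariance matrix is close to its mean. This step invokes the matrix Bernstein inequality, whose proof by \citet{tropp2012} rests on Lieb's concavity theorem.

However, the Nystr\"om approximation depends on the sample only through its span, and the span is easier to follow than the covariance. Each draw removes at most one dimension from the orthogonal complement. The eigenvalues of a quadratic form on the smaller subspace are averages of its eigenvalues on the larger one, so ordinary convexity controls them. What remains is the calculation for the coupon collector's problem.

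This paper makes two contributions.

(1) We give a short direct proof of a tail bound for the second moment of a random vector in the directions orthogonal to a sample (Lemma~\ref{lem:span}).

(2) We deduce the main theorem of \citet{chen2021} under its original hypotheses and with a smaller constant (Theorem~\ref{thm:main}). The whole proof consists of Lemma~\ref{lem:residual} and Appendices~\ref{app:span} and~\ref{app:main}.

\section{Related Work}
\label{sec:related}

Within the literature on the Nystr\"om method \citep{williams2001}, our concern is with spectral guarantees for column sampling. \citet{gittens2011} treats uniform sampling under a coherence assumption, using the matrix Chernoff bound. \citet{bach2013} and \citet{alaoui2015} express the sample size through ridge leverage scores, and \citet{musco2017} prove the Loewner bound from which Skyformer's theorem is adapted. \citet{rudi2013} bound the part of a covariance operator outside the span of a sample, which is the quantity in our Lemma~\ref{lem:span}. These four works use Bernstein-type inequalities for matrices or operators. We take two standard devices from this literature: the projection formula for the residual, and the normalization of the data by the regularized covariance.

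Matrix concentration has several proofs. \citet{ahlswede2002} introduced the trace exponential as a potential and controlled it with the Golden--Thompson inequality; see also \citet{oliveira2010}. \citet{tropp2012} uses Lieb's theorem, \citet{mackey2014} use exchangeable pairs, and \citet{tropp2015} bounds the expected norm through symmetrization and trace moments. Our potential is also a trace exponential, but of a fixed matrix compressed to a random subspace.

The closest work in technique concerns randomly pivoted Cholesky, which samples each column in proportion to the diagonal of the current residual $R$. \citet{epperly2026} proves a spectral guarantee for that algorithm, and \citet{fang2026} extend the analysis to integral operators. For a nonnegative convex $\psi$ with $\psi(0)=0$, the next residual $R'$ satisfies
\[
\E[\Tr\psi(R')\mid R]\le \Tr\psi(R)-\Tr(R\psi(R))/\Tr R .
\]
This is Lemma~3.3 of \citet{fang2026}, who attribute the matrix case to Lemma~4.2 of \citet{epperly2026}. Our one-step estimate is its counterpart for independent sampling, and the idea of following a convex trace function one column at a time should be credited to those papers. The convexity step itself is Peierls's inequality \citep[see][]{carlen2010}. Their guarantees are for the adaptive sampler, and the proof of \citet{fang2026} has two stages: a determinantal bound on $\Tr R$, then a moment estimate with a spectral cutoff. What we add is to work with the normalized vectors and the time-dependent function $x\mapsto e^{tx}$. The one-step estimate then becomes a supermartingale inequality, and neither stage is needed.

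\section{Preliminaries and notations}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $e_i$ is the $i$-th coordinate vector, and logarithms are natural. We write $X\preceq Y$ when $Y-X$ is PSD.

\subsection{Revisiting kernelized attention}

Let $Q,K\in\R^{n\times p}$ be the query and key matrices. List the rows of $Q/p^{1/4}$ and then those of $K/p^{1/4}$ as $x_1,\dots,x_{2n}$, and put
\[
\Cb=\big(e^{-\|x_i-x_j\|^2/2}\big)_{i,j=1}^{2n},
\qquad C=(I,0)\,\Cb\,(0,I)^T .
\]
The $n$-by-$n$ block $C$ is the kernelized attention score matrix. Its completion $\Cb$ is a Gaussian kernel matrix and hence PSD.

\subsection{Nystr\"om method}

Draw $i_1,\dots,i_d$ independently and uniformly from $\{1,\dots,2n\}$. The uniform sub-sampling matrix is $S=d^{-1/2}(e_{i_1},\dots,e_{i_d})$, and Skyformer's approximations are
\begin{equation}
\label{eq:nystrom}
\Ctb=\Cb S(S^T\Cb S)^\dagger S^T\Cb,
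\qquad \tilde C=(I,0)\,\Ctb\,(0,I)^T ,
\end{equation}
where $\dagger$ is the pseudoinverse. The residual has the following well-known form.

\begin{lemma}
\label{lem:residual}
Let $B=\Cb^{1/2}$, and let $P$ be the orthogonal projection onto $\{Be_{i_1},\dots,Be_{i_d}\}^\perp$. Then $\Cb-\Ctb=(BP)(BP)^T$.
\end{lemma}

\begin{proof}
With $X=BS$, the orthogonal projection onto the column space of $X$ is $X(X^TX)^\dagger X^T=I-P$. Hence $\Ctb=B(I-P)B$, and $\Cb-\Ctb=BPB=(BP)(BP)^T$.
\end{proof}

\subsection{Eigenvalues on a subspace}

Let $\Sigma$ be a symmetric $N$-by-$N$ matrix and $W$ a subspace of $\R^N$. By the spectral theorem for the quadratic form of $\Sigma$ restricted to $W$, there are an orthonormal basis $(u_j)$ of $W$ and real numbers $(a_j)$ such that
\begin{equation}
\label{eq:spectral}
v^T\Sigma v=\sum_j a_j\ip{u_j}{v}^2\qquad\text{for all }v\in W .
\end{equation}
We call $(a_j,u_j)$ the \emph{eigenpairs of $\Sigma$ on $W$}. The eigenvalues $a_j=u_j^T\Sigma u_j$ are listed with multiplicity and do not depend on the choice of eigenbasis. The list is empty if $W=\{0\}$.

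\section{Method}

\subsection{Sampling as coupon collection}

Suppose that each draw yields coupon $j\in\{1,\dots,N\}$ with probability $a_j$. After $t$ draws, give each missing coupon the weight $e^{ta_j}$. The expected total weight is $\sum_j(1-a_j)^te^{ta_j}\le N$, so it is unlikely that any frequent coupon is still missing.

For random vectors with second moment matrix $\Sigma$, the missing coupons become the eigenpairs of $\Sigma$ on the orthogonal complement of the sample. The eigenvectors may now rotate at every draw. Rotation only averages the eigenvalues, and averaging cannot increase a convex weight. This leads to the next lemma, which is proved in Appendix~\ref{app:span}.

\begin{lemma}
\label{lem:span}
Let $y_1,\dots,y_d$, $d\ge1$, be independent random vectors in $\R^N$, each taking finitely many values, with $\|y_t\|\le1$ and $\E\,y_ty_t^T=\Sigma$. For every $s>0$,
\[
\mathbb{P}\big\{\,v^T\Sigma v>s\|v\|^2\ \text{ for some }v\perp y_1,\dots,y_d\,\big\}<Ne^{-ds}.
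\]
\end{lemma}

\subsection{Error analysis of Skyformer}

Applying Lemma~\ref{lem:span} to the normalized columns of $\Cb^{1/2}$ gives the main theorem. The proof is in Appendix~\ref{app:main}.

\begin{theorem}[Main theorem of \citet{chen2021}, with an explicit constant]
\label{thm:main}
Let $0<\varepsilon<1$, $0<\delta<\frac12$ and $\lambda=\varepsilon\|C\|$. Let the leverage scores $\ell_1,\dots,\ell_{2n}$ be the diagonal entries of $\Cb(\Cb+\lambda I)^{-1}$, and let $\ds$ be their sum. Suppose $\beta\in(0,1]$ satisfies $\beta\le\ds/(2n\ell_i)$ for every $i$. If
\begin{equation}
\label{eq:size}
d\ge 2\,\frac{\ds}{\beta}\log\frac{2n}{\delta},
\end{equation}
then with probability greater than $1-\delta$ the approximations in~\eqref{eq:nystrom} satisfy
\[
\Ctb\preceq\Cb\preceq\Ctb+\lambda I
\qquad\text{and}\qquad
\|\tilde C-C\|\le\lambda=\varepsilon\|C\| .
\]
\end{theorem}

Since $n/\delta>2$, condition~\eqref{eq:size} follows from $d\ge4(\ds/\beta)\log(n/\delta)$. The original statement therefore holds with absolute constant $4$.

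\medskip\noindent\textbf{Remark.}
The proof applies to any nonzero PSD matrix and any $\lambda>0$. In that generality the leading factor $2$ in~\eqref{eq:size} is optimal. Appendix~\ref{app:more} shows this and records two extensions.

\section{Comparison of proofs}

\begin{table}[t]
\centering
\caption{What each route to the probabilistic step requires, beyond the spectral theorem and Markov's inequality.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.22\linewidth}p{0.68\linewidth}}
\toprule
Route & Ingredients\\
\midrule
Matrix Bernstein & Lieb's theorem or Golden--Thompson; a matrix moment generating function bound; a matrix variance estimate\\
Matrix Chernoff & Lieb's theorem or Golden--Thompson; a matrix moment generating function bound\\
Exchangeable pairs & A mean value trace inequality; a conditional variance estimate; a differential inequality\\
Trace moments & Symmetrization; a matrix Khintchine inequality\\
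\midrule
This paper & Convexity of the scalar exponential; Bessel's inequality\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Baselines.}
The earlier proofs for independent sampling that we know of combine a deterministic reduction with matrix concentration. The shortest variant we know replaces the Bernstein inequality in \citet{musco2017} and \citet{chen2021} by the lower matrix Chernoff bound. This saves the variance computation, but the trace inequality is still there inside the citation. Table~\ref{tab:compare} lists these routes, together with the alternatives from Section~\ref{sec:related}.

\medskip\noindent\textbf{Results.}
Our deterministic reduction is the usual one, written as a single substitution. The concentration theorem and the trace inequality beneath it are both replaced by the two inequalities in~\eqref{eq:step}. No sum of random matrices is formed, so there is nothing to center and no variance or stable rank to estimate. The constant also improves: the proof of \citet{chen2021} gives the sample size $\frac{56}{3}(\ds/\beta)\log(4n/\delta)$ in place of~\eqref{eq:size}.

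\medskip\noindent\textbf{Limitations.}
Lemma~\ref{lem:span} concerns only the span of the sample. It does not show that the sample covariance is close to its mean, so it cannot replace matrix concentration in applications that need that conclusion.

\section{Conclusions and future work}

Skyformer's approximation guarantee follows from a coupon collector calculation once the analysis is carried out on the orthogonal complement of the sample. A natural next question is whether an equally short argument handles the regularized approximation $\Cb S(S^T\Cb S+\gamma I)^{-1}S^T\Cb$, whose error depends on more than the span.

\appendix

\section{Proof of Lemma~\ref{lem:span}}
\label{app:span}

\begin{proof}
Let $W_0=\R^N$ and $W_t=\{y_1,\dots,y_t\}^\perp$. Define $\Phi_t=\sum_a e^{ta}$, where $a$ runs over the eigenvalues of $\Sigma$ on $W_t$. Thus $\Phi_0=N$.

Condition on $y_1,\dots,y_{t-1}$ and fix eigenpairs $(a_j,u_j)$ of $\Sigma$ on $W_{t-1}$. Let $(b_k,v_k)$ be eigenpairs of $\Sigma$ on $W_t$. Each $v_k$ is a unit vector in $W_{t-1}$, so by~\eqref{eq:spectral} the eigenvalue $b_k=\sum_j\ip{u_j}{v_k}^2a_j$ is a convex combination of the $a_j$. Therefore
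\begin{equation}
\label{eq:step}
\Phi_t=\sum_k e^{tb_k}
\;\le\;\sum_j e^{ta_j}\sum_k\ip{u_j}{v_k}^2
\;\le\;\sum_j e^{ta_j}\big(1-\ip{u_j}{y_t}^2\big).
\end{equation}
The first inequality is Jensen's. The second is Bessel's, since $y_t$ and the $v_k$ are mutually orthogonal and have length at most $1$.

By independence, the conditional mean of $\ip{u_j}{y_t}^2$ is $u_j^T\Sigma u_j=a_j$. Using $1-a\le e^{-a}$, we get
\[
\E[\Phi_t\mid y_1,\dots,y_{t-1}]\le\sum_j e^{ta_j}(1-a_j)\le\sum_j e^{(t-1)a_j}=\Phi_{t-1}.
\]
Hence $\E\,\Phi_d\le N$. If some $v\in W_d$ has $v^T\Sigma v>s\|v\|^2$, then by~\eqref{eq:spectral} an eigenvalue on $W_d$ exceeds $s$, and so $\Phi_d>e^{ds}$. By Markov's inequality, this strict excess has probability less than $Ne^{-ds}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
Put $m=\ds/\beta$, $B=\Cb^{1/2}$ and $T=(\Cb+\lambda I)^{1/2}$. The entries of $C$ are positive, so $\lambda>0$ and $T$ is invertible. Since $BT^{-2}B=\Cb(\Cb+\lambda I)^{-1}$, the independent vectors $y_t=\sqrt{2n/m}\;T^{-1}Be_{i_t}$ satisfy
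\[
\|y_t\|^2=\frac{2n\,\ell_{i_t}}{m}\le1,
\qquad
\Sigma:=\E\,y_ty_t^T=\frac1m\,T^{-1}\Cb\,T^{-1}.
\]
Apply Lemma~\ref{lem:span} with $N=2n$ and $s=1/(2m)$. Outside an event of probability less than $2ne^{-d/(2m)}\le\delta$, every $v\perp y_1,\dots,y_d$ satisfies $m\,v^T\Sigma v\le\frac12\|v\|^2$. Assume that this holds.

Let $P$ be as in Lemma~\ref{lem:residual}, and take $w$ in its range. Then $w$ is orthogonal to every $Be_{i_t}$, so $v=Tw$ is orthogonal to every $y_t$. Consequently
\[
\|Bw\|^2=m\,v^T\Sigma v\le\tfrac12\|Tw\|^2=\tfrac12\|Bw\|^2+\tfrac{\lambda}{2}\|w\|^2 .
\]
Thus $\|BP\|^2\le\lambda$, and Lemma~\ref{lem:residual} gives $0\preceq\Cb-\Ctb\preceq\lambda I$. Finally, $C-\tilde C$ is a submatrix of $\Cb-\Ctb$, so $\|C-\tilde C\|\le\lambda=\varepsilon\|C\|$.
\end{proof}

\section{Additional discussions about the sample size}
\label{app:more}

Nothing in this section is needed for Theorem~\ref{thm:main}. Here $\Cb$ may be any nonzero PSD matrix of order $N$, and $\lambda>0$ is arbitrary. With $N$ in place of $2n$, Appendix~\ref{app:main} shows that $\Cb\preceq\Ctb+\lambda I$ fails with probability less than $Ne^{-d/(2m)}$, where $m=\ds/\beta$.

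\medskip\noindent\textbf{The leading constant.}
Take $\Cb=I_N$ and $\lambda<1$, so that $\ds=N/(1+\lambda)$ and we may take $\beta=1$. The residual is the projection onto the unsampled coordinates, so the bound holds only if every index is drawn. For fixed $\rho<1$, the probability that $\lceil\rho N\log N\rceil$ uniform draws cover all $N$ indices tends to $0$ \citep{erdos1961}. Given $0<c<2$, choose $\lambda\in(0,1)$ with $c<1+\lambda$. For fixed $\delta$ and $d=\lceil c\,\ds\log(N/\delta)\rceil$, the success probability then tends to $0$ as $N\to\infty$. The factor $2$ therefore cannot be lowered for general PSD matrices.

\medskip\noindent\textbf{Non-uniform sampling.}
Suppose index $i$ is drawn with probability $\pi_i>0$, where $\pi_i\ge\beta\ell_i/\ds$. The vectors $y_t=(m\pi_{i_t})^{-1/2}T^{-1}Be_{i_t}$ have length at most $1$ and the same $\Sigma$ as before. The rest of the proof is unchanged, so it also covers ridge leverage score sampling with replacement.

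\medskip\noindent\textbf{Removing the dimension.}
The factor $N$ in Lemma~\ref{lem:span} can be replaced by $d+1$. The sum $\Phi_d$ has at least $N-d$ terms, each at least $1$. Hence $Z=\Phi_d-(N-d)+1$ is positive, has mean at most $d+1$, and exceeds $e^{ds}$ on the event in the lemma. Applying Markov's inequality to $Z$ shows that the failure probability in Theorem~\ref{thm:main} is also less than $(d+1)e^{-d/(2m)}$.

\end{document}
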